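# Rare worst-case exceptions can undo the speed-up from short bursts of frequency-dependent selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev [1] showed that a mutation-limited population can adapt to Parity in polynomial time if organisms encounter each other's genotypes as challenges. This is impossible in Valiant's strict algorithmic Darwinism. In this article, I ask how much of this advantage survives when the law of the environment has *exceptions*: a fixed, worst-case set of challenges on which the opposite response is rewarded. Throughout, at most two types coexist, each type sheds a single challenge, and selection has polynomially bounded sensitivity to abiotic fitness.

First, I prove a collapse for Kaznatcheev's ecology under Moran selection with a bounded frequency-dependent selection coefficient. Over any efficiently samplable distribution, a family of environments that is adaptable-to despite an inverse-polynomial mass of exceptions is already adaptable-to without ecology. The inverse-polynomial threshold is tight. For the uniform distribution and a constant mass of exceptions, the collapse extends to every efficient selection rule.

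Second, I find the genome length that restores the advantage for Parity on $n$ bits. With $n$ loci, each polynomial-time dynamic is defeated by polynomially many of the $2^n$ challenges being exceptions. For superpolynomial $E\le 2^n/5$, tolerating $E$ exceptions takes $n+(1+o(1))\log_2E$ loci, and this many suffice. In particular, a constant fraction of exceptions (at most $1/5$) asymptotically doubles the genome that is needed. The lower bounds are unconditional and allow any genotype-phenotype map and mutation operator. The upper bounds use purpose-built ones.

---

Ecology lets a population influence which challenges it meets. In Valiant's strict algorithmic Darwinism [2], selection sees only average performance over a fixed distribution of challenges. Feldman [3] showed that this has exactly the power of learning from correlational statistical queries (CSQ), which rules out Parity [4]. In Kaznatcheev's extended algorithmic Darwinism [1], organisms also shed their genotypes into the environment as new challenges. I call this the *identity ecology*. It makes Parity adaptable-to even if frequency-dependence acts only while a single mutant invades.

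But this power rests on very few challenges. During an invasion, the biotic part of fitness depends on the correct responses to just two strings. Kaznatcheev observes that noise drawn afresh at each encounter averages out. An exception does not, because it gives the same misleading reward every time.

A learner with membership queries can avoid exceptions by randomizing its queries [5]. So the membership-query upper bound in [1] leaves room for a robust version of Kaznatcheev's theorem. A mutation-limited population, however, has one genotype with which to both remember what it has learned and choose its next challenge. The more it remembers, the more predictable its challenges become. I show that this conflict is unavoidable.

In Section 3, I prove a collapse that applies to every family of environments. The terms are defined in Sections 1 and 2.

**Theorem 1.** *Let the abiotic distribution $D$ be samplable in polynomial time. Suppose that an efficient mutation-limited dynamic in the identity ecology adapts to a family $\mathcal F$ despite every set of exceptions of mass at most $\eta$, and that either*

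*(a) selection is by the Moran process with frequency-dependent selection coefficient $\beta b=O(1)$, and $\eta\ge n^{-O(1)}$; or*

*(b) $D$ is uniform and $\eta>0$ is constant.*

*Then $\mathcal F$ is CSQ-learnable over $D$ in polynomial time, and so is adaptable-to under strict algorithmic Darwinism.*

The inverse-polynomial threshold in (a) cannot be lowered (Proposition 9).

A way around Theorem 1 is to carry *spare loci* that need not be shed. In Section 4, I bound how much they can help. Here the shed challenge may be any function of the genotype, and no part of the dynamic has to be efficiently computable.

**Theorem 2.** *Let $T\ge16$, $d\ge1$ and $h\ge0$ be integers with*
$$T^{(d+5)^2}\,2^{(1+1/d)h}\le E\le 2^n .$$
*For every mutation-limited dynamic with $n+h$ loci and sensitivity at most $T$, there is a Parity environment with at most $E$ exceptions in which the following holds with probability at least $1-3/T$. No genotype that appears in the first $T$ invasions agrees with the parity on more than a $\frac12+T^{-3}$ fraction of challenges.*

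For the $n$-locus genomes of [1], this means that $T^{36}$ exceptions are enough. In Section 5, I match the bound on $h$ to first order.

**Theorem 3.** *For every $c>0$ there is a $C$ with the following property. Let the biotic share of challenges be $b\in[n^{-c},1]$, let $1\le E\le2^n/5$, and let $h\ge C\log_2 n$. Then there is an efficient Moran dynamic with $\beta=1$ and $n+h$ loci that, from any starting genotype and in any Parity environment with at most $E$ exceptions, reaches the exact parity after an expected $n^{O(1)}\max\{1,E/2^h\}$ invasions.*

**Corollary 4.** *Let $n^{\omega(1)}\le E\le2^n/5$. The number of spare loci that an efficient mutation-limited dynamic needs to adapt to Parity with $E$ exceptions is $(1+o(1))\log_2E$. If $E/2^n$ is a constant and $\delta>0$ is fixed, then genomes of length $(2-\delta)n$ need $2^{\Omega(n)}$ invasions.*

Earlier lower bounds do not cover this setting. The statistical query bounds for evolution [2–4, 6] apply to populations that cannot choose their challenges. Memory lower bounds for parity [7, 8] concern streams of random examples. Persistent errors and exceptions in membership queries were studied by Angluin, Kriķis, Sloan and Turán [9], but without a limit on memory.

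The closest work in spirit is on memory-restricted black-box optimization [10–12]. Doerr and Winzen [11] showed that one stored search point can double as a useful memory. Doerr and Lengler [12] proved exponential lower bounds for elitist selection by counting what that point can say about the optimum. In contrast, Theorem 2 allows non-elitist selection, and it applies to a problem that is easy until a vanishing fraction of labels is changed.

## 1 Problem: laws with exceptions

**Law ($f$) and labels ($\tilde f$):** Challenges are strings in $Z=\{0,1\}^n$, and the abiotic ones are drawn from a distribution $D$. A *law* is a function $f:Z\to\{0,1\}$ from a family $\mathcal F$. The response that is actually rewarded on $z$ is its *label* $\tilde f(z)$. The *exceptions* are the $z$ with $\tilde f(z)\ne f(z)$, and their *mass* is their probability under $D$. Labels are fixed before evolution starts.

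**Parity environments ($f_s$):** Here $D$ is uniform and $f_s(z)=\sum_i s_iz_i \bmod 2$ for a hidden *target* $s\in\{0,1\}^n$.

**Adaptable-to despite exceptions:** A dynamic *adapts to* $\mathcal F$ if, for every law and every permitted set of exceptions, it reaches with probability at least $1/2$ a resident that disagrees with the law on mass at most $\epsilon$. It must do so within $T=\mathrm{poly}(n,1/\epsilon)$ invasions. The dynamic may depend on $n$, $\epsilon$ and the bound on exceptions, but not on $f$ or $\tilde f$. My upper bounds hold in expectation from every starting genotype, so their failure probability also decays exponentially with time.

**Strict algorithmic Darwinism:** A CSQ learner may ask for $\Pr_D[g(z)=f(z)]$, for any efficiently computable $g$, up to an inverse-polynomial tolerance. I use two published facts.

- A family that is CSQ-learnable over $D$ in polynomial time is adaptable-to over $D$ in Valiant's model, with randomized phenotypes allowed [3].
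- Learning the parities on $k$ given bits over the uniform distribution from statistical queries needs the number of queries or the inverse tolerance to be $2^{\Omega(k)}$ [4, 13]. So for $k=\omega(\log n)$ they are not adaptable-to in Valiant's model [2].

## 2 Algorithm: mutation-limited dynamics with shedding

**Genotypes ($x$), phenotypes ($g_x$) and shed challenges ($z_x$):** A genotype $x\in X=\{0,1\}^{n+h}$ has a phenotype $g_x:Z\to\{0,1\}$ and sheds one challenge $z_x\in Z$. The identity ecology has $h=0$ and $z_x=x$. For any $F:Z\to\{0,1\}$, write $w^F_x=\Pr_D[g_x(z)=F(z)]$. The abiotic fitness of $x$ is $w_x=w_x^{\tilde f}$.

**Mutation ($m$) and fixation ($\phi$):** A *mutation-limited dynamic* starts from a resident $x_0$. In each *invasion*, the resident $x$ produces a mutant $y$ with probability $m(x,y)$. The mutant replaces the resident with probability
$$\phi_{xy}\big(\tilde f(z_x),\tilde f(z_y);\,w_x,w_y\big),$$
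and otherwise it is lost. The kernel $m$ and the functions $\phi_{xy}$ are arbitrary.

**Sensitivity ($\Lambda$):** The dynamic has *sensitivity* $\Lambda\ge1$ if changing each abiotic fitness by at most $\alpha$ changes $\phi_{xy}$ by at most $\Lambda\alpha$. This plays the role of inverse tolerance. For example, a rule that sees abiotic fitness only through $\Lambda$ independent successes or failures has sensitivity $\Lambda$. Coupling one invasion at a time gives the following:

> ($*$) Changing the abiotic fitnesses by at most $\alpha$ changes the probability of any event in the first $T$ invasions by at most $T\Lambda\alpha$.

A dynamic is *efficient* if $\Lambda$ is polynomial and, in polynomial time, one can compute $x_0$, $g_x$ and $z_x$, sample from $m$, and approximate $\phi$.

**Moran dynamics:** The selection rule in [1] has population size $M$, intensity $\beta$, and a share $b$ of biotic challenges. Let $G_{xy}=1$ if $g_x(z_y)=\tilde f(z_y)$ and $G_{xy}=0$ otherwise. With $j$ mutants present, their payoff advantage is
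$$\gamma(j)=(1-b)(w_y-w_x)+b\,\frac{(G_{yy}-G_{xy})(j-1)+(G_{yx}-G_{xx})(M-j)+G_{xx}-G_{xy}}{M-1}.\tag{1}$$
The fixation probability is [14]
$$\phi_{xy}=\Big(\sum_{k=0}^{M-1}e^{-\beta\Gamma_k}\Big)^{-1},\qquad \Gamma_k=\sum_{j=1}^k\gamma(j).\tag{2}$$
Changing the abiotic fitnesses by at most $\alpha$ changes $\ln\phi_{xy}$ by at most $2\beta M\alpha$. So we can take $\Lambda=\max\{1,2\beta M\}$.

Biotic challenges alter the rate of reproduction by a factor of at most $e^{\beta b}$, so I call $\beta b$ the *frequency-dependent selection coefficient*. Theorems 1(b) and 2 allow it to be polynomially large, as in the strong-selection regime of [1].

## 3 Exceptions collapse the identity ecology to strict algorithmic Darwinism

The plan is to compare the real population with a shadow population that needs only abiotic fitness. If the shadow succeeds from many genotypes, then a CSQ learner can simulate it. If it succeeds from few, then their labels can be overwritten, and the real population fails.

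Fix a law $f$, an accuracy $\epsilon$ and a time bound $T$, and let $Y=\{x:w^f_x\ge1-\epsilon\}$. Recall that $X=Z$ in this section.

**Shadow process ($q$):** Define the *shadow label* $a(x)=1-g_x(x)$, under which every organism responds incorrectly to itself. In the two cases of Theorem 1, set
$$\text{(a)}\quad\kappa=e^{-\beta b},\quad \bar w_x=w^f_x;\qquad\qquad\text{(b)}\quad\kappa=\eta/2,\quad\bar w_x=(1-\kappa)w_x^f+\kappa w_x^{a}.$$
The shadow process moves from $x$ to $y\ne x$ with probability
$$q(x,y)=m(x,y)\,\phi_{xy}\big(a(x),a(y);\bar w_x,\bar w_y\big).$$

**Promising genotypes ($A$):** Let $u(x)$ be the probability that the shadow process reaches $Y$ from $x$ if it is halted with probability $\rho=1/(2T)$ before each invasion. Put $\theta=(20T)^{-1/\kappa}$ and
$$A=\Big\{x:\ u(x)+\sum_y m(x,y)u(y)\ge\theta\Big\}.$$
Since $u=1$ on $Y$, we have $Y\subseteq A$.

**Proposition 5.** *Consider a process that starts outside $A$. Suppose that, given any history ending at $x$, its probability of moving to $y\neq x$ is*

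1. *at most $m(x,y)$ in all cases;*
2. *exactly $q(x,y)$ if $x,y\in A$;*
3. *at least $\kappa q(x,y)$ if $x\in A$ and $y\notin A$.*

*Then it reaches $Y$ within $T$ steps with probability at most $1/10$.*

*Proof.* Let $\Psi=u^\kappa$ on $A$ and $\Psi=0$ elsewhere.

**Outside $A$:** If $x_t=x\notin A$, then by concavity the conditional expectation of $\Psi(x_{t+1})$ is at most
$$\sum_y m(x,y)u(y)^\kappa\le\Big(\sum_ym(x,y)u(y)\Big)^\kappa\le\theta^\kappa .$$

**Inside $A$:** Let $x_t=x\in A\setminus Y$. Let $q_{\rm in}$ and $q_{\rm out}$ be the sums of $q(x,y)$ over $y\in A\setminus\{x\}$ and over $y\notin A$, and let $r=\rho/(1-\rho)$. Conditioning on the first step of the halted shadow process gives
$$\sum_{y\ne x}q(x,y)u(y)=(q_{\rm in}+q_{\rm out}+r)\,u(x).$$
By Hölder's inequality and then the weighted arithmetic-geometric mean inequality,
$$\sum_{y\in A\setminus\{x\}}q(x,y)\Psi(y)\le q_{\rm in}^{1-\kappa}(q_{\rm in}+q_{\rm out}+r)^\kappa\,\Psi(x)\le(q_{\rm in}+\kappa q_{\rm out}+\kappa r)\,\Psi(x).$$
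The process stays at $x$ with probability at most $1-q_{\rm in}-\kappa q_{\rm out}$. So the conditional expectation of $\Psi(x_{t+1})$ is at most $(1+r)\Psi(x)=\Psi(x)/(1-\rho)$.

Stop the process on reaching $Y$ or at time $T$. Until then, $(1-\rho)^t\Psi(x_t)$ starts at $0$ and gains at most $\theta^\kappa$ per step in expectation. On reaching $Y$ it is at least $(1-\rho)^T\ge1/2$. Hence $Y$ is reached with probability at most $2T\theta^\kappa=1/10$. □

**Proposition 6.** *Suppose that the dynamic reaches $Y$ within $T$ invasions with probability at least $1/2$ for every set of exceptions of mass at most $\eta$. In case (b), suppose also that $n$ is sufficiently large and $\Lambda T\le2^{n/4}$. Then $x_0\in A$ or $D(A)\ge\xi$, where $\xi=\eta/(1000\Lambda T^3)$.*

*Proof.* Suppose that $x_0\notin A$ and $D(A)<\xi$. I construct labels that defeat the dynamic. Call the process that uses these labels, but has abiotic fitnesses $\bar w$, the *hybrid*.

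**Case (a):** Let $\tilde f=a$ on $A$ and $\tilde f=f$ elsewhere. The exceptions have mass less than $\xi\le\eta$, and the hybrid satisfies conditions 1 and 2 of Proposition 5.

For condition 3, the label of $y\notin A$ is either $a(y)$ or $g_y(y)$. Switching from the first to the second raises $G_{yy}$ by one, changes $G_{xy}$ by $\pm1$, and leaves $G_{xx}$ and $G_{yx}$ alone. By Equation 1, $\gamma(j)$ changes by
$$b\,\frac{(j-1)\mp j}{M-1}\ge-\frac b{M-1}.$$
So no $\Gamma_k$ falls by more than $b$. By Equation 2, the fixation probability is at least $e^{-\beta b}=\kappa$ times its shadow value.

By Proposition 5 and ($*$), the real process succeeds with probability at most $1/10+T\Lambda\xi<1/2$. This is a contradiction.

**Case (b):** An arbitrary selection rule need not satisfy condition 3, so I enforce it with random exceptions. Let $A^+$ consist of $A$ and all $y$ with $m(x,y)\ge1/(20T^2)$ for some $x\in A$. Since $D$ is uniform,
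$$D(A^+)\le21T^2\xi\le\frac{\eta}{40\Lambda T}.$$
Let $B$ contain each challenge independently with probability $\kappa$. Set $\tilde f=a$ on $A^+\cup B$ and $\tilde f=f$ elsewhere.

Run the hybrid, revealing whether a genotype is in $B$ when it first appears. Call an invasion a *repeat* if its resident is in $A$ and its mutant is outside $A^+$ and has appeared before. At most $T$ genotypes have appeared before any invasion. So the probability of any repeat is at most $T\cdot T/(20T^2)=1/20$.

Modify the hybrid to use the shadow fixation probability at repeats. Genotypes in $A^+$ have their shadow labels. A new mutant outside $A^+$ has its shadow label with probability at least $\kappa$, whatever the history. Thus the modified process satisfies Proposition 5. Averaged over $B$, the hybrid therefore succeeds with probability at most $3/20$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the mass $D(B)$ and all $2^n$ fitnesses $w_x^{\tilde f}$ are within $2^{-n/3}$ of their means. For such $B$, the exceptions have mass at most $\eta$, and
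$$|w^{\tilde f}_x-\bar w_x|\le D(A^+)+2^{-n/3}\quad\text{for all }x.$$
By ($*$), for some such $B$ the real process succeeds with probability at most $3/20+1/40+o(1)<1/2$. This is again a contradiction. □

*Proof of Theorem 1.* In case (b), if $n$ is bounded or $\Lambda T>2^{n/4}$, then $2^n$ is polynomial and the learner can query each value of $f$ separately. Otherwise Proposition 6 applies.

The learner takes either $x_0$ or a sample from $D$, with equal probability, and mutates it once with probability $1/2$. The expected value of $u$ at the resulting genotype is at least $p=\xi\theta/4$. This is inverse-polynomial because $\kappa$ is bounded away from zero.

From there, the learner runs the shadow process without halting for $T'=\lceil2T\ln(2/p)\rceil$ invasions. The halted process lasts longer than this with probability at most $p/2$. So the run visits $Y$ with probability at least $p/2$.

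The shadow process depends on $f$ only through the numbers $w_x^f$, which are correlational queries. The numbers $w^a_x$ do not involve $f$ and can be estimated by sampling. Inverse-polynomial tolerance lets the learner simulate each invasion with error probability at most $p/(4T')$. So a simulated run visits $Y$ with probability at least $p/4$.

The learner makes $O(1/p)$ runs, estimates $w^f_x$ to within $\epsilon$ for every resident it has seen, and returns the best phenotype. With probability at least $9/10$, its error is at most $3\epsilon$. Feldman's theorem [3] completes the proof. □

## 4 Parity with exceptions is hard for short genomes

With spare loci, many genotypes shed the same challenge and may respond to it differently, so shadow labels are no longer available. There is also a second obstacle. If a population can tell which labels have been overwritten, then the placement of exceptions itself reveals the target. The main task is to overwrite few labels while limiting this leak.

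Fix a dynamic and parameters as in Theorem 2.

**Visible targets ($K$):** Let $K(x)=\{s:|w_x^{f_s}-\frac12|>T^{-3}\}$. Parseval's identity says $\sum_s(2w_x^{f_s}-1)^2=1$, so $|K(x)|\le T^6/4$. Write $x_0,\dots,x_T$ for the residents and $y_1,\dots,y_T$ for the mutants, so that $x_j\in\{x_{j-1},y_j\}$. The process *hits $s$ at time $j$* if $s\in K(y_j)$.

**Flat process:** The *flat process* with labels $F$ uses the fixation probabilities $\phi_{xy}(F(z_x),F(z_y);\frac12,\frac12)$. I analyze it first and return to the real process at the end.

**Lists ($C_t$):** For $t=T-1,T-2,\dots,0$ in turn, I give each genotype $x$ a list $C_t(x)$ of at most $L=T^{d+8}$ targets. Informally, these are the targets that $x$ has a fair chance of hitting from time $t$. Suppose that $1\le t\le T-1$ and that $C_t,\dots,C_{T-1}$ have been built. The following definitions use only these lists.

**Companions ($\mathrm{cl}_t$) and enlarged lists ($C_t^+$):** For a set $\tau$ of targets, let
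$$\deg_t(\tau)=|\{x:\tau\subseteq C_t(x)\}|.$$
Put $N=4T2^hL$ and $R=N^{1/d}$. Call $s$ *$t$-crowded* if $\deg_t(\{s\})>N$. The degrees of single targets sum to at most $2^{n+h}L$, so at most $2^n/(4T)$ targets are $t$-crowded.

If $\deg_t(\tau)>0$, define the *companions* of $\tau$ by
$$\mathrm{cl}_t(\tau)=\{s':\deg_t(\tau\cup\{s'\})\ge\deg_t(\tau)/R\}.$$
Otherwise let $\mathrm{cl}_t(\tau)$ be empty. Since $\sum_{s'}\deg_t(\tau\cup\{s'\})\le L\deg_t(\tau)$, there are at most $RL$ companions.

Let $C_t^+(y)$ be the union of $\mathrm{cl}_t(\tau)$ over all $t\le i\le T-1$ and all nonempty $\tau\subseteq C_i(y)$ with $|\tau|\le d$. Then
$$|C_t^+(y)|\le TRL^{d+1}.\tag{3}$$
This use of small subsets and their degrees is in the spirit of the hypergraph container method [15, 16], although I need no result from it.

**Chance of finishing ($U_t$):** Call $F$ *$(t,s)$-silent* if $F(z_y)=0$ whenever $s\in C_t^+(y)$. Start the flat process at $x_t=x$, and consider the event
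$$\text{for some } t<j\le T:\qquad s\in K(y_j)\ \text{ and }\ s\in C_i(x_i)\text{ for all }t\le i<j.\tag{4}$$
Let $U_t(x,s)$ be its largest probability over all $(t,s)$-silent labels. If $s$ is $t$-crowded, set $U_t(x,s)=0$ instead. Also set $U_T=0$.

**Proposition 7.** *For any lists $C_t,\dots,C_{T-1}$ of size at most $L$ and any genotype $x$,*
$$\sum_sU_t(x,s)\le T^{d+6}/4 .$$

*Proof.* Along a history that starts at $x_t=x$, let
$$P_i=C_t(x_t)\cap\dots\cap C_i(x_i)$$
be the surviving targets. Call the mutant $y_{i+1}$ *tame* if $P_i\subseteq C_t^+(y_{i+1})$, and *leaky* otherwise. This is determined by the history, without reference to the true target or to the labels.

Fix a target $s$ that is not $t$-crowded and $(t,s)$-silent labels $F$. Consider a history in event (4), cut off when the first mutant $y_j$ with $s\in K(y_j)$ appears. It has $s\in P_{j-1}$.

**Fewer than $d$ leaky mutants fix:** Suppose that leaky mutants fix at times $i_1<\dots<i_d<j$. For each $k$, choose a witness
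$$s_k\in P_{i_k-1}\setminus C_t^+(x_{i_k}).$$
For $0\le k\le d$, let $\tau_k=\{s,s_{k+1},\dots,s_d\}$. All these sets lie in $C_t(x)$, so they have positive degree.

Let $k\ge1$. The sets $P_i$ are nested, so $\tau_k\subseteq P_{i_k}\subseteq C_{i_k}(x_{i_k})$. Also $|\tau_k|\le d$. Hence $\mathrm{cl}_t(\tau_k)\subseteq C_t^+(x_{i_k})$, and $s_k$ is not a companion of $\tau_k$. In other words, $\deg_t(\tau_{k-1})<\deg_t(\tau_k)/R$. Chaining these inequalities gives the contradiction
$$1\le\deg_t(\tau_0)<\deg_t(\{s\})/R^d\le1 .$$

**Tame invasions do not depend on the target:** For $t\le i<j$, we have $s\in\mathrm{cl}_t(\{s\})\subseteq C_t^+(x_i)$, so $F(z_{x_i})=0$. If $y_{i+1}$ is tame, then $s\in P_i\subseteq C_t^+(y_{i+1})$, so $F(z_{y_{i+1}})=0$ too.

**Guessing the leaks:** For each set $I\subseteq\{t+1,\dots,T\}$ of fewer than $d$ times, define a process $Q_I$ that starts at $x$ and draws mutants from $m$. A tame mutant fixes with the flat probability for labels $(0,0)$. A leaky mutant fixes if and only if the current time is in $I$. There are at most $T^{d-1}$ such processes, and none depends on $s$ or $F$.

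Given a cut-off history, let $I$ be the times at which its leaky mutants fixed. Its probability under $F$ is a product of factors for mutations and for outcomes of invasions. Under $Q_I$, the factors for mutations and tame outcomes are the same, and each factor for a leaky outcome is $1$. So the history is at least as likely under $Q_I$. Distinct cut-off histories are disjoint events, and therefore
$$U_t(x,s)\le\sum_I\Pr_{Q_I}[\text{the process hits }s].$$
A single run hits at most $T\cdot T^6/4$ targets. Summing over $s$ proves the proposition. □

*Proof of Theorem 2.*

**Building the lists:** For $t=T-1,\dots,0$, define
$$V_t(x,s)=U_{t+1}(x,s)+\sum_ym(x,y)\Big(\mathbf 1[s\in K(y)]+U_{t+1}(y,s)\Big),$$
$$C_t(x)=\{s:V_t(x,s)\ge T^{-2}\}.$$
This uses only lists for later times. By Proposition 7, $\sum_sV_t(x,s)\le\frac34T^{d+6}$. So $|C_t(x)|\le L$, and the induction continues.

**Choosing the environment:** Let $A_s$ be the set of genotypes $y$ such that $s\in C_t^+(y)$ for some $1\le t\le T-1$. By Equation 3, the average of $|A_s|$ over all targets is at most $2^hT^2RL^{d+1}$. Each of the following holds for at most a quarter of the targets:

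- $|A_s|>4\cdot2^hT^2RL^{d+1}$;
- $s$ is $t$-crowded for some $t$;
- $s\in C_0(x_0)\cup K(x_0)$, since this set has at most $2L\le2^n/4$ elements.

Choose an $s$ for which none holds. Let $\tilde f$ be $0$ on $\{z_y:y\in A_s\}$ and equal to $f_s$ elsewhere. These labels are $(t,s)$-silent for every $1\le t\le T-1$. Since $R\le4TL\,2^{h/d}$ and $T\ge16$, the number of exceptions is at most
$$16T^3L^{d+2}\,2^{(1+1/d)h}\le T^{(d+5)^2-5}\,2^{(1+1/d)h}\le T^{-3}E.$$
In particular, their mass is at most $T^{-3}$.

**The flat process fails:** Suppose that the flat process with labels $\tilde f$ hits $s$ at time $j$. Let $t$ be the last time before $j$ with $s\notin C_t(x_t)$. There is one, because $s\notin C_0(x_0)$. Then either $s\in K(y_{t+1})$, or event (4) occurs from time $t+1$, starting at $x_{t+1}\in\{x_t,y_{t+1}\}$.

For a fixed $t$, given any history up to $x_t$ with $s\notin C_t(x_t)$, this has probability at most $V_t(x_t,s)<T^{-2}$. By a union bound over $t$, the flat process hits $s$ with probability at most $1/T$.

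**The real process fails:** Before the first hit, every genotype that has appeared has abiotic fitness within $2T^{-3}$ of $1/2$. So the real and flat processes can be coupled up to the first hit, with failure probability at most $T\Lambda\cdot2T^{-3}\le2/T$. The real process thus hits $s$ with probability at most $3/T$. □

## 5 Parity with exceptions is easy for long genomes

For the upper bounds, I store the state of a program in the genotype and change phenotypes by nearly-neutral steps. Both devices come from Feldman [3]. What is needed here is to run them under weak Moran selection with only logarithmically many extra loci.

**Programs:** A program has a memory state $\sigma$, which includes its counters and changes with every instruction. There are three kinds of instruction, each specified in polynomial time:

- *compute* replaces $\sigma$ by a randomized function of $\sigma$;
- *read* records the label of a challenge $z(\sigma)$;
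- *display* expresses the parity $f_v$, for a string $v$ held in memory.

**Blank challenges:** Call a challenge *blank* if every parity that the program can display is $0$ on it. Genotypes will consist of $\sigma$ and a short tag, and each read uses one genotype tagged as its *probe*. I require that the probe sheds $z(\sigma)$, that $z(\sigma)$ is not blank, and that all other well-formed genotypes shed blank challenges.

**Proposition 8.** *Let $D$ be uniform and $b\ge n^{-c}$. With any such shedding, a Moran dynamic with $\beta=1$, $M=2+\lceil2n/b\rceil$ and tags of $O(\log n)$ bits executes each instruction in an expected $n^{O(1)}$ invasions, whatever the labels. A read errs with probability $O(n^{-3})$. A compute instruction inflates the probability of each outcome by a factor of at most $e^2$, and it is exact if all non-probe genotypes shed the same challenge.*

*Proof.* Take $n$ large enough that $M\le2^n$. Call a mutation $x\to y$ *free* if $g_x$ and $g_y$ agree on $z_x$ and $z_y$ and differ on at most a $1/M$ fraction of challenges. Equation 1 then becomes
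$$\gamma(j)=(1-b)(w_y-w_x)+b\,\frac{G_{xx}-G_{xy}}{M-1}.$$
So $|\Gamma_k|\le1$, and a free mutation fixes with probability between $1/(eM)$ and $e/M$.

Between instructions, the resident is a *resting* genotype with the constant phenotype $0$. Ill-formed genotypes also have phenotype $0$, and they mutate freely to the start of the program.

**Compute:** The resident proposes the resting genotype of a randomly drawn next state, until one fixes. These mutations are free, which gives the factor $e^2$. If the shed challenges coincide, then $\gamma=0$ and there is no distortion.

**Read:** Let $\nu=\Theta(n^{-3})$. With probability $\nu$, the resident $x$ proposes the resting genotype that records the answer $0$. This mutation is free. Otherwise it proposes the probe $y$, whose phenotype is $1$ on $z(\sigma)$ and $0$ elsewhere. With $\zeta=2\tilde f(z(\sigma))-1$, the probe's advantage is
$$\gamma(j)=\zeta\Big((1-b)2^{-n}+b\,\frac{j-1}{M-1}\Big)+b\,\frac{G_{xx}-G_{xy}}{M-1}.$$

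If the label is $1$, then every $\Gamma_k\ge-1$, so the probe fixes with probability at least $1/(eM)$. The answer $0$ therefore fixes first with probability $O(\nu)$.

If the label is $0$, then $\Gamma_{M-1}\le1-b(M-2)/2\le1-n$, so the probe fixes with probability at most $e^{1-n}$. It therefore fixes first with probability at most $e^{2-n}M/\nu=O(n^{-3})$.

A resident probe mutates to a genotype with the same phenotype that sheds a blank challenge. This in turn mutates to the resting genotype that records the answer $1$. Both mutations are free.

**Display:** Split $Z$ by prefix into $J$ equal blocks, where $J$ is the least power of two with $J\ge M$. The phenotype changes from $0$ to $f_v$ one block at a time, and then back to $0$ in the same way. The tag counts the $2J$ steps. All these phenotypes vanish on blank challenges, so every step is free. □

These invasions are also short when measured in birth-death events. In each of them, either $\gamma\ge-1/(M-1)$ throughout or $\gamma\le1/(M-1)$ throughout. So the number of mutants, on leaving any value, never returns with probability $\Omega(1/M)$. Each stay lasts an expected $O(M)$ events, which gives $O(M^3)$ events per invasion.

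*Proof of Theorem 3.* Probes shed the challenge to be read, and all other genotypes shed $0^n$. The program never reads $0^n$; it uses the known value $f_s(0^n)=0$ instead.

Let $\ell=\lceil\log_25E\rceil\le n$. Let $H=O(\log n)$ be the number of loci for tags and counters, and choose $C$ so that $h\ge H$. Put $\Delta=\max\{0,\ell+H-h\}\le n$, and write $\mathbf e_i$ for the $i$th unit vector. The program repeats the following round, whose first step is the self-corrector of Blum, Luby and Rubinfeld [5].

1. For $i=1,\dots,n-\Delta$, set $v_i$ to the majority of $2n+1$ votes. For each vote, draw $r$ uniformly from the span of $\mathbf e_1,\dots,\mathbf e_\ell$ and use two reads to obtain $\tilde f(r)\oplus\tilde f(r\oplus\mathbf e_i)$.
2. Discard $r$ and draw the last $\Delta$ bits of $v$ at random.
3. Display $f_v$.

This needs $\max\{n-\Delta+\ell,\,n\}+H\le n+h$ loci.

Each of $r$ and $r\oplus\mathbf e_i$ is an exception with probability at most $E/2^\ell\le1/5$. So, with correct reads, each vote equals $s_i$ independently with probability at least $3/5$. By Hoeffding's inequality, all majorities are then correct with probability $1-e^{-\Omega(n)}$. By Proposition 8, the random draws are exact, and the probability of any misread in a round is $O(1/n)$.

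Thus, for large $n$, each complete round displays $f_s$ with probability at least $2^{-\Delta-1}$. From any genotype, the next round begins after an expected $n^{O(1)}$ invasions. Finally, $2^\Delta\le n^{O(1)}\max\{1,E/2^h\}$. □

This population passes through the peak and restarts, which is what lets it begin anywhere. Alternatively, if $\Delta=0$ and the population begins at the start of a round, the fully displayed genotype can be made terminal. The population then stays at $f_s$ forever with probability $1-O(1/n)$.

*Proof of Corollary 4.* By Theorem 3, $\lceil\log_2E+C\log_2n\rceil=(1+o(1))\log_2E$ spare loci suffice.

Conversely, let $h\le(1-\delta)\log_2E$ for a fixed $0<\delta\le1$. Take $d=\lceil2/\delta\rceil$ and $T=\lfloor E^{\delta^3/128}\rfloor$. Then $2^{(1+1/d)h}\le E^{1-\delta/2}$. Since $d+5\le8/\delta$, we also have $T^{(d+5)^2}\le E^{\delta/2}$. This $T$ is superpolynomial, so it eventually exceeds the sensitivity and Theorem 2 applies.

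If $E/2^n$ is constant, then $(1-\delta)n\le(1-\delta/2)\log_2E$ for large $n$. The same argument with $\delta/2$ gives $T=2^{\Omega(n)}$. □

The same construction shows that Theorem 1(a) has the right threshold.

**Proposition 9.** *Let $\eta=n^{-\omega(1)}$ be positive and computable in polynomial time, and let $b\ge n^{-O(1)}$. There is a family over the uniform distribution that is not adaptable-to under strict algorithmic Darwinism, but to which an efficient Moran dynamic with $\beta=1$ adapts in the identity ecology, despite every set of exceptions of mass at most $\eta$.*

*Proof.* Take the parities on the first $k=\lfloor\frac14\min\{n,\log_2(1/\eta)\}\rfloor$ bits. Since $k=\omega(\log n)$, they are hard for strict algorithmic Darwinism.

Divide the $n$ loci into four fields: the first $k$ loci, $k$ loci for $v$, $O(\log n)$ loci for tags and counters, and a seed in the remainder. The first field is $\mathbf e_i$ in the probe for the $i$th read, and zero in all other well-formed genotypes. So shedding one's own genotype meets the requirement on blank challenges, and the law takes the value $s_i$ on the $i$th probe.

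In each round, the program draws a seed, sets $v_i$ to the label of the $i$th probe for $i=1,\dots,k$, and displays $f_v$. At most $\eta2^n\le2^{n-4k}$ of the $2^{n-2k-O(\log n)}$ seeds occur in any exception. This is an $o(1)$ fraction. By Proposition 8, each complete round displays $f_s$ with probability $1-o(1)$. □

## 6 Discussion

Kaznatcheev [1] asked whether theory can safely neglect weak frequency-dependent selection. For mutation-limited Moran dynamics in the identity ecology, the answer depends on how exactly the environment obeys its law. If exceptions are superpolynomially rare, then weak frequency-dependence enlarges the class of adaptable-to families. If an inverse-polynomial mass of them must be tolerated, then it adds no family that strict algorithmic Darwinism cannot handle in the exception-free environment.

**Genome length as a computational resource:** The spare loci in Theorem 3 record almost nothing about the law. They keep the population's challenges unpredictable while the other loci converge. Theorem 2 shows that no encoding can substantially overlap these two jobs. The $n$ bits of the target and the $\log_2E$ bits needed to avoid exceptions must be paid for separately, up to lower-order terms.

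**Scope:** The exceptions are worst-case and may depend on the dynamic. So these results are consistent with the tolerance of freshly drawn noise described in [1], and they do not say that typical exceptions are harmful. The lower bounds assume that at most two types coexist and that each sheds one challenge. They do not cover lasting polymorphism or organisms that shed a broad distribution of challenges.

**Open problems:** For polynomial time and superpolynomial $E$, optimizing $d$ in Theorem 2 shows that the number of spare loci must be at least
$$\log_2E-O\big((\log E)^{2/3}(\log n)^{1/3}\big).$$
I have not determined the true second-order term. I also leave open whether the collapse holds for strong selection with an inverse-polynomial mass of exceptions, and whether the genome length in Corollary 4 can be achieved with isotropic mutations.
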